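# Relaxed Centroids with Application to the Round Complexity of Wasserstein GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many times a generator must be updated to come within Wasserstein distance $\varepsilon$ of an unknown distribution, when all it receives after each attempt is a Lipschitz critic with gap above $\varepsilon$. For every compact metric space we give a formula for this round complexity, exact up to universal constant factors in the number of rounds and in $\varepsilon$. The formula involves covers of the space by sets with small Talagrand functional, and covering numbers alone cannot replace it. On the unit ball of any $d$-dimensional norm the answer is $\Theta(d\,\varepsilon^{-2d/(d+2)})$, uniformly in $d\ge1$. This improves on both no-regret dynamics and cutting planes. The same rate is the first-order oracle complexity of minimizing convex Wasserstein-Lipschitz functionals of a measure on such a ball. The upper bound rests on an extension of Grünbaum's inequality in which some variables are integrated and the others are minimized out.

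## 1 Introduction

A Wasserstein GAN [1] is trained by alternating between two players. A critic searches for a Lipschitz function that separates the current model from the data, and a generator then revises the model. Generator updates can be the costly step, and a natural rule is to make one only when the critic's gap exceeds a tolerance $\varepsilon$. We ask how many updates are then needed.

Bousquet, Livni and Moran [4] formalized this interaction as a game and called the optimal number of rounds its *round complexity*. For Boolean critics with dual Littlestone dimension $\ell$, they placed it between $\ell/2$ and $O(\ell\varepsilon^{-2}\log(\ell/\varepsilon))$ and asked for the true dependence on $\varepsilon$. Lipschitz critics are real valued and fall outside these bounds. For them, to our knowledge, the dependence on $\varepsilon$ has not been determined even on an interval. This is the case that we settle.

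Two standard methods apply. Suppose the space has diameter one and covering numbers $N(r)$. Multiplicative weights on a net, as in [9], takes $O(\varepsilon^{-2}\log N(\varepsilon/2))$ rounds. The center-of-gravity method [8, 14] on the same net takes $O(N(\varepsilon/2)\log(2/\varepsilon))$ rounds. In dimension $d$, the better of the two is $\varepsilon^{-\min(d,2)}$ up to a logarithm.

We show that the round complexity $T(\varepsilon)$ of every compact metric space satisfies
$$c\,n^*(C\varepsilon)\le T(\varepsilon)\le C\,n^*(c\varepsilon)\tag{1}$$
with universal constants. Here $n^*(\varepsilon)$ is the least $n$ meeting two conditions. The space must be covered by $n$ sets whose truncated $\gamma_2$ functional is at most $\varepsilon\sqrt n$, and $\int_{\varepsilon\sqrt n}^\infty(N(r)-1)\,dr/r$ must be at most $n$. On a $d$-dimensional unit ball this gives
$$T(\varepsilon)\asymp d\,\varepsilon^{-2d/(d+2)}.\tag{2}$$
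So an interval requires $\varepsilon^{-2/3}$ rounds and a disk requires $\varepsilon^{-1}$, with no logarithmic factors.

Our generator describes a distribution by a coarse measure $y$ on at most $n$ points and a fine correction $z$ that moves mass a short distance. Cutting planes suit $y$, and entropic regularization suits $z$. Nesting the two methods would multiply their costs. To make the costs add, we measure the remaining set $\Omega$ of candidates by
$$Z(\Omega)=\int\exp\Big(-\min_{z:(y,z)\in\Omega}\Psi(y,z)\Big)\,dy,\tag{3}$$
where $\Psi$ is a convex penalty. The minimizing $z$ is a nonlinear function of $y$, so Grünbaum's inequality does not apply. We prove that a cut slightly beyond the corresponding centroid still removes a constant fraction of $Z$.

Relaxing a transport problem by an inner minimization over a neighborhood of one measure is a device of Mahdian, Blanchet and Glynn [10], who derive from it the threshold rule above. In (3), such a minimization is carried out around every coarse measure. Our penalty uses the multi-scale entropy of [5]. The step that keeps proposals nonnegative follows [4]. The lower bound uses Talagrand's theory of majorizing measures [18, 20], the net argument of Dvoretzky's theorem [13], and the passage from shattered sets to hard instances [14, 17]. The exponent in (2) also occurs in the Ball–Pajor bound on the entropy of convex hulls [2].

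There are other ways to improve on no-regret rates. Daskalakis and Golowich [7] bound the cumulative loss of proper realizable online regression by an integral of the sequential fat-shattering dimension, up to polylogarithmic factors. Bullins, Guzmán, Martínez-Rubio and Molina [6] use that dimension to study convex optimization in nondual geometries; see also [11]. They obtain nearly optimal rates for $\ell_p$ balls and $\ell_q$-Lipschitz objectives. These results do not give (1). Logarithmic factors aside, comparing $\varepsilon T$ with a cumulative loss bound of order one or more cannot certify fewer than order $1/\varepsilon$ rounds.

As in [4], we count rounds and do not limit computation. We make no claim about running time or about a particular network architecture. The lower bound for the game concerns critics that only have to exceed the tolerance; a critic trained to optimality may be more informative.

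Section 2 defines the game and the quantities in (1), and states the centroid inequality. Section 3 gives the two halves of (1), with examples. Section 4 treats convex optimization over measures. All theorems are proved in the appendices.

## 2 Problem Formulation, Interpretation and Relaxed Centroids

Let $(X,\rho)$ be a compact metric space. Write $\mathcal P(X)$ for its Borel probability measures and $\mathrm{Lip}$ for its real 1-Lipschitz functions. Put $\mu(f)=\int f\,d\mu$ and
$$W(\mu,\nu)=\max_{f\in\mathrm{Lip}}\{\mu(f)-\nu(f)\}.$$
A 1-Lipschitz function on a subset of a metric space extends to the whole space, and we use this without comment. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ hides only such constants.

The game at tolerance $\varepsilon$ has a hidden target $\mu\in\mathcal P(X)$. In round $t$ the generator proposes $p_t\in\mathcal P(X)$. If $W(\mu,p_t)\le\varepsilon$, the game ends. Otherwise the proposal is *rejected*, and the critic returns any $f_t\in\mathrm{Lip}$ with
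$$\mu(f_t)-p_t(f_t)>\varepsilon.$$
The value $\mu(f_t)$ is not revealed. The round complexity $T(\varepsilon)$ is the least number of proposals within which some deterministic generator ends the game against every target and every critic.

We now define the geometric quantities. An *admissible sequence* for a set $Y$ is a sequence of successively finer partitions $P_0,P_1,\dots$ with $P_0=\{Y\}$ and $|P_k|\le2^{2^k}$. Let $P_k(x)$ be the block containing $x$, and let $\Delta$ denote diameter. For an integer $n\ge1$, put $K=\lfloor\log_2n\rfloor$ and
$$\gamma^{[n]}(Y)=\inf_{(P_k)}\ \sup_{x\in Y}\ \sum_{k=0}^K2^{k/2}\Delta(P_k(x)).$$
Summing over all $k$ instead gives Talagrand's functional $\gamma_2(Y)$. Both functionals are monotone in the set and in the metric. If every point of $Y$ is within distance $r$ of some point of $Y'$, pulling back partitions gives
$$\gamma^{[n]}(Y)\le\gamma^{[n]}(Y')+7r\,2^{K/2}.\tag{4}$$

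Let $N(r)$ be the least number of closed balls of radius $r$ that cover $X$, and set
$$V(\lambda)=\int_\lambda^\infty(N(r)-1)\,\frac{dr}r.$$
Call $n$ *$\varepsilon$-sufficient* if, with $\lambda=\varepsilon\sqrt n$,

* **(S1)** $X$ is a union of at most $n$ sets $Y$ with $\gamma^{[n]}(Y)\le\lambda$;
* **(S2)** $V(\lambda)\le n$.

By compactness and (4), all large $n$ are $\varepsilon$-sufficient. We write $n^*(\varepsilon)$ for the least one.

The conditions describe two tasks. The quantity $V(\lambda)$ counts, over all scales above $\lambda$, the bisections needed to find how much mass lies in each region. The quantity $\gamma^{[n]}(Y)/\sqrt n$ is the accuracy that $n$ regularized steps achieve inside a region $Y$. The next result lets the same rounds serve both tasks.

Let $\Omega$ be a compact convex set of pairs $(y,z)$ in a product of two Euclidean spaces. Let $\Psi:\Omega\to\mathbb R$ be continuous, convex, and strictly convex in $z$ for each $y$. Define $Z$ by (3) on closed convex subsets of $\Omega$, with $\min\emptyset=+\infty$. Let $z(y)$ be the minimizer over the fiber of $\Omega$ above $y$. Its graph is Borel, so it is measurable. If $Z(\Omega)>0$, let $\mathbf y$ have density proportional to $e^{-\Psi(y,z(y))}$. The *relaxed centroid* of $\Omega$ is
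$$\bar\omega=\mathbb E\,(\mathbf y,z(\mathbf y)).$$

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Let $\ell$ be affine and $\tau>0$, and suppose that $z\mapsto\Psi(y,z)-\ell(y,z)^2/(2\tau^2)$ is convex for every $y$. Then*
$$Z\big(\Omega\cap\{\ell\ge\ell(\bar\omega)+2\tau\}\big)\le e^{-c_0}Z(\Omega).$$

**Remark 1.** Nothing is assumed about the size of $\ell$ in the $y$ directions, and $c_0$ depends on neither dimension. With no $z$ variable and $\tau\to0$, the theorem is Grünbaum's inequality with a worse constant. With no $y$ variable, it is the usual progress estimate for a strongly convex regularizer.

## 3 The Round Complexity of the Wasserstein Game

**Theorem 2.** *If $n$ is $\varepsilon$-sufficient, then $T(C\varepsilon)\le Cn$. The generator proposes only finitely supported measures.*

**Theorem 3.** *Suppose that $n$ is not $\varepsilon$-sufficient. For every generator, possibly randomized, there are a target and a critic for the game at tolerance $c\varepsilon$ such that the first $\lfloor cn\rfloor$ proposals are all rejected with probability at least $1/2$. In particular, $T(c\varepsilon)>cn$.*

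**Remark 2.** To obtain (1), apply Theorem 2 with $n=n^*(\varepsilon)$ and Theorem 3 with $n=n^*(\varepsilon)-1$, and rescale $\varepsilon$. If $n^*(\varepsilon)=1$, the lower bound follows from $T\ge1$.

**Example 1: Balls in finite dimension.** Let $X$ be the unit ball of a norm on $\mathbb R^d$, so that $N(r)\le(3/r)^d$ for $r\le3$. Then $n$ balls of radius $r=3n^{-1/d}$ cover $X$, and $V(r)\le n$. Dudley's bound $\gamma_2\le C\int_0^\infty\sqrt{\log N(s)}\,ds$ (see [20]), applied to each ball, gives $\gamma_2\le Cr\sqrt d$. Hence $n$ is $\varepsilon$-sufficient once $\varepsilon\sqrt n\ge C\sqrt d\,n^{-1/d}$.

Conversely, suppose (S1) holds. One of the covering sets has outer volume at least $\mathrm{vol}(X)/n$. Any partition of it into at most $2^{2^k}$ blocks has a block of diameter at least $(n2^{2^k})^{-1/d}$. Taking the largest $k$ with $2^k\le\min(n,d)$ gives
$$\varepsilon\sqrt n\ge\sqrt{\min(n,d)/8}\;n^{-1/d}.$$
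If $\varepsilon\le1/5$, this excludes $n\le d$, because $d^{-1/d}\ge e^{-1/e}$. Therefore
$$\text{(S1) fails whenever }\varepsilon\le1/5\text{ and }n<\big(d/(8\varepsilon^2)\big)^{d/(d+2)}.\tag{5}$$
Since $d^{d/(d+2)}\asymp d$, this proves (2) for all $d\ge1$ and all $\varepsilon\le c$.

**Example 2: Covering numbers do not determine the answer.** Both of the following spaces have $\log N(r)\asymp r^{-2}$ for small $r$.

The first is $\{0\}\cup\{e_l/\sqrt{\log l}:l\ge2\}\subset\ell_2$. It is a standard example of a set with finite $\gamma_2$ [20]. Covering it by itself gives $T(\varepsilon)=O(\varepsilon^{-2})$.

The second is $\prod_{j\ge1}\{1,\dots,2^{4^j}\}$, where sequences that first differ in position $j$ are at distance $2^{-j}$. Equip it with the uniform product measure. In a cover by $n$ sets, some set $Y$ has outer measure at least $1/n$. A set of diameter below $2^{-k/2-1}$ has outer measure at most $2^{-2^{k+1}}$. So the blocks of $P_k$ that are this small have total outer measure at most $2^{-2^k}$. Summing over $k\ge\log_2\log_2(4n)$ gives at most $1/(2n)$, so some point of $Y$ avoids all these blocks. Hence $\gamma^{[n]}(Y)\ge c\log n$ for large $n$. For bounded $n$, the diameter of $Y$ is bounded below. It follows that $T(\varepsilon)\ge c\,\varepsilon^{-2}\log^2(1/\varepsilon)$ for small $\varepsilon$.

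## 4 Convex Optimization over Measures

Let $F:\mathcal P(X)\to\mathbb R$ be convex. Queried at $p$, a first-order oracle returns $F(p)$ and some $g\in\mathrm{Lip}$ with
$$F(\nu)\ge F(p)+\nu(g)-p(g)\quad\text{for all }\nu\in\mathcal P(X).$$
Such an $F$ is 1-Lipschitz for $W$ and attains its minimum. One example is the risk of an infinitely wide two-layer network, when the loss is convex and 1-Lipschitz and each neuron is 1-Lipschitz in its parameter.

Let $Q(\varepsilon)$ be the least number of queries with which a deterministic algorithm finds an $\varepsilon$-minimizer, for every such $F$ and every such oracle.

**Theorem 4.** *On every compact metric space, $Q(\varepsilon)\le T(\varepsilon)$. On the unit ball of any $d$-dimensional norm, $Q(\varepsilon)\asymp d\,\varepsilon^{-2d/(d+2)}$ for all $d\ge1$ and $\varepsilon\le c$.*

## A Proof of Theorem 1

We use two classical facts. Marginals of log-concave functions are log-concave [15]. A real random variable $S$ with a log-concave density satisfies $\mathbb ES^2\le C(\mathbb E|S|)^2$ [3].

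Scale and shift $\ell$ so that $\tau=1$ and $\ell(\bar\omega)=0$. The shift changes $\ell^2$ by an affine function, so the hypothesis is preserved. Put $u(y)=\ell(y,z(y))$ and $U=u(\mathbf y)$. Then $\mathbb EU=0$.

For $(y,z)\in\Omega$ and $0<s<1$, the hypothesis and the minimality of $z(y)$ give
$$\Psi(y,z(y))\le(1-s)\Psi(y,z(y))+s\Psi(y,z)-\tfrac12s(1-s)(\ell(y,z)-u(y))^2.$$
Rearranging, dividing by $s$ and letting $s\to0$, we get
$$\Psi(y,z)\ge\Psi(y,z(y))+\tfrac12(\ell(y,z)-u(y))^2.\tag{6}$$

The law of $U$ need not be log-concave. We compare it with
$$h(s)=Z\big(\Omega\cap\{|\ell-s|\le1\}\big)/Z(\Omega).$$
The function $(y,s)\mapsto\min\{\Psi(y,z):(y,z)\in\Omega,\ |\ell(y,z)-s|\le1\}$ is convex, so $h$ is log-concave. Let $\kappa(v)=\exp(-\frac12((|v|-1)^+)^2)$. Then
$$\mathbb P(|U-s|\le1)\le h(s)\le\mathbb E\,\kappa(U-s).\tag{7}$$
The first inequality holds because $z(y)$ remains feasible when $|u(y)-s|\le1$. The second follows from (6).

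We have $\int\kappa\le5$ and $\int|v|\kappa(v)\,dv\le6$. Integrating (7) against $1$, $s^2$ and $|s|$ gives
$$2\le\int h\le5,\qquad2\,\mathbb EU^2\le\int s^2h(s)\,ds,\qquad\int|s|h(s)\,ds\le5\,\mathbb E|U|+6.$$
The moment comparison for the density $h/\int h$ now yields $\mathbb EU^2\le C(1+\mathbb E|U|)^2$.

Let $B=(1-U)^+$. Since $\mathbb EU=0$, we have $\mathbb EB\ge\max(1,\frac12\mathbb E|U|)$. Hence $\mathbb EB^2\le1+\mathbb EU^2\le C(\mathbb EB)^2$. By Cauchy–Schwarz,
$$\mathbb P(U<1)\ge(\mathbb EB)^2/\mathbb EB^2\ge c.$$
When $u(y)<1$, imposing $\ell\ge2$ raises the minimum over the fiber by at least $1/2$, by (6). It lowers the minimum on no fiber. So
$$Z(\Omega\cap\{\ell\ge2\})\le\big(1-c(1-e^{-1/2})\big)Z(\Omega).\qquad\blacksquare$$

## B Proof of Theorem 2

Let $\lambda=\varepsilon\sqrt n$. Fix a finite $\varepsilon$-net $X_0$, and let $\mu_0$ be the image of the target under a nearest-point map. Then $W(\mu,\mu_0)\le\varepsilon$. By (S1), $X_0$ has a partition into nonempty cells $Y_1,\dots,Y_m$, with $m\le n$ and $\gamma^{[n]}(Y_i)\le\lambda$. Fix an optimal admissible sequence in each cell, and a representative point in each block at each level. Let $a_i$ be the representative of $Y_i$ at level zero.

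**Coarse variables.** Put $A_0=\{a_1,\dots,a_m\}$. For $j\ge1$, let $A_j$ be a maximal subset of $A_{j-1}$ whose pairwise distances exceed $2^j\lambda$. Eventually $A_j$ is a single point $o$. Each $a\in A:=A_0\setminus\{o\}$ lies in $A_{j-1}\setminus A_j$ for exactly one $j=j(a)$. It has a parent $b(a)\in A_{j(a)}$ with $\rho(a,b(a))\le2^{j(a)}\lambda$. Since $|A_j|\le N(2^{j-1}\lambda)$ for $j\ge1$, condition (S2) gives
$$\sum_{a\in A}j(a)=\sum_{j\ge0}(|A_j|-1)\le2n+\frac{V(\lambda)}{\log2}\le4n.\tag{8}$$

**Fine variables.** A *node* $v$ consists of a cell index $i(v)$, a level $k\in\{1,\dots,K\}$, and a block $D_v$ of that cell at that level. Let $D_v^-$ be the block at level $k-1$ that contains $D_v$, and let $x_v,x_v^-$ be the two representatives. Put
$$h_v=2^k,\qquad u_v=(\delta_{x_v}-\delta_{x_v^-})/\Delta(D_v^-),$$
with $u_v=0$ if the denominator vanishes. Then $|u_v(f)|\le1$ for $f\in\mathrm{Lip}$. For each cell $i$,
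$$\sum_{v:\,i(v)=i}e^{-h_v}\le\sum_{k\ge1}(2/e)^{2^k}\le1.\tag{9}$$

**States and penalty.** Let $\Omega_0$ consist of the triples $(\theta,\alpha,q)$ with
$$\theta\in[-2,2]^A,\qquad\alpha\in\mathbb R_+^m,\quad\sum_i\alpha_i\le2,\qquad q\ge0,\quad\sum_{v:\,i(v)=i}q_v\le\alpha_i\ \text{ for all }i.$$
We take $y=(\theta,\alpha)$ and $z=q$. A state represents the signed measure
$$\zeta=\delta_o+\sum_{a\in A}\theta_a(\delta_a-\delta_{b(a)})+2\lambda\sum_vq_vh_v^{-1/2}u_v,$$
which has total mass one. Its penalty is
$$\Psi=n\sum_{a\in A}2^{-j(a)}|\theta_a|+n\sum_v\frac{q_v}{h_v}\log\frac{q_v}{\alpha_{i(v)}},$$
where terms with $q_v=0$ vanish. This function is continuous and jointly convex on $\Omega_0$, and strictly convex in $q$.

The entropy part of $\Psi$ is nonpositive. It is at least $-4n$, by (9) and the inequality $h^{-1}q\log(\alpha/q)\le q+\alpha e^{-h}$ for $h\ge1$. Integrating over $\theta$ and $\alpha$ therefore gives
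$$Z(\Omega_0)\le e^{4n}\,\frac{2^m}{m!}\prod_{a\in A}\frac{2^{j(a)+1}}n.\tag{10}$$

Fix $f\in\mathrm{Lip}$, a point in the relative interior of a fiber, and a direction $\dot q$ within that fiber. Coordinates with $\alpha_{i(v)}=0$ are fixed and can be omitted. By Cauchy–Schwarz,
$$\dot\zeta(f)^2\le4\lambda^2\Big(\sum_vq_v\Big)\sum_v\frac{\dot q_v^2}{h_vq_v}\le8\varepsilon^2\cdot n\sum_v\frac{\dot q_v^2}{h_vq_v}.$$
The last factor is the second derivative of $\Psi$ in the direction $\dot q$. By continuity, Theorem 1 applies with $\ell=\zeta(f)$ and $\tau=3\varepsilon$ on every closed convex subset of $\Omega_0$ with $Z>0$.

**The generator.** Choose a universal $L$ such that a standard normal variable lies in $[-L,L]$ with probability at least $e^{-c_0/2}$. Put $\eta=(L+8)\varepsilon$. We play the game at tolerance $2\eta+\varepsilon$.

At step $t$, let $\bar\zeta_t$ be the signed measure represented by the relaxed centroid of $\Omega_{t-1}$.

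1. If some $p\in\mathcal P(X_0)$ has $|p(f)-\bar\zeta_t(f)|\le\eta$ for all $f\in\mathrm{Lip}$, propose it. If it is rejected, let $f_t$ be the critic's answer.
2. Otherwise, the finite-dimensional minimax theorem gives $f_t\in\mathrm{Lip}$ with $p(f_t)>\bar\zeta_t(f_t)+\eta$ for all $p\in\mathcal P(X_0)$. No proposal is made at this step.

Unless the game has ended, in both cases
$$\mu_0(f_t)>\bar\zeta_t(f_t)+\eta.\tag{11}$$
Set $\Omega_t=\Omega_{t-1}\cap\{\zeta(f_t)\ge\bar\zeta_t(f_t)+6\varepsilon\}$. By Theorem 1,
$$Z(\Omega_t)\le e^{-c_0t}Z(\Omega_0).\tag{12}$$
We next bound $Z(\Omega_t)$ from below. This also shows, inductively, that every step is well defined.

**States that survive.** Let $\theta_a^*$ be the sum of $\mu_0(Y_i)$ over those $i$ whose path $a_i,b(a_i),b(b(a_i)),\dots,o$ contains $a$. The index $j(\cdot)$ strictly increases along a path, so $\sum_a2^{-j(a)}\theta_a^*\le1$. Let
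$$q_v^*=\mu_0(D_v)\,h_v^{1/2}\,\Delta(D_v^-)/(2\lambda).$$
The bound $\gamma^{[n]}(Y_i)\le\lambda$ gives $\sum_{i(v)=i}q_v^*\le\mu_0(Y_i)$.

By telescoping, the measure $\zeta^*$ represented by $(\theta^*,q^*)$ is the image of $\mu_0$ under the map sending $x$ to the representative of $P_K(x)$. This map moves points by at most $\lambda2^{-K/2}\le2\varepsilon$. So $W(\zeta^*,\mu_0)\le2\varepsilon$.

Consider the states
$$q=q^*,\qquad\alpha_i\in\mu_0(Y_i)+[0,1/m],\qquad\theta_a=\theta_a^*+2^{-j(a)}g_a/n,\quad g\in[-1,1]^A.$$
They lie in $\Omega_0$ and have $\Psi\le2n$. For them, $\zeta(f_s)-\zeta^*(f_s)=\langle g,w_s\rangle$, where
$$w_{s,a}=2^{-j(a)}\big(f_s(a)-f_s(b(a))\big)/n.$$
Each coordinate of $w_s$ is at most $\lambda/n$ in absolute value, so $\|w_s\|_2\le\varepsilon$. By (11), such a state belongs to $\Omega_t$ whenever $g$ lies in
$$G=\{g\in[-1,1]^A:|\langle g,w_s\rangle|\le L\varepsilon\text{ for all }s\le t\}.$$

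Šidák's inequality [16] says that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $G$ has Gaussian measure at least $0.68^{|A|}e^{-c_0t/2}$. The Gaussian density is at most $(2\pi)^{-|A|/2}$, so $G$ has volume at least $e^{-c_0t/2}$. Thus
$$Z(\Omega_t)\ge e^{-2n}\,m^{-m}\,e^{-c_0t/2}\prod_{a\in A}\frac{2^{-j(a)}}n.$$
Comparing this with (10) and (12), and using (8), we obtain
$$\frac{c_0t}2\le6n+m\log(2e)+\sum_{a\in A}(2j(a)+1)\log2\le15n.$$
The game therefore ends within $30n/c_0+1$ proposals. $\blacksquare$

## C Proof of Theorem 3

Let $S_1,\dots,S_m$ be disjoint finite subsets of $X$, each with its own metric $\rho_i$. Call them a *free family* if, whenever each $f_i:S_i\to\mathbb R$ is 1-Lipschitz for $\rho_i$, there is $f\in\mathrm{Lip}$ such that $f-f_i$ is constant on $S_i$ for every $i$.

**Proposition 1.** *Let $Y\subset X$ be finite, $\Gamma>0$ and $m\ge1$. Either $Y$ is a union of at most $3m$ sets with $\gamma^{[n]}\le250\Gamma$, or it contains a free family of $m$ sets with $\gamma^{[n]}(S_i,\rho_i)>\Gamma$.*

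This is proved in Appendix E.

**Proposition 2.** *Suppose that $m\le n$ and that there is a free family of $m$ sets with $\gamma^{[n]}(S_i,\rho_i)>\Gamma$. Let $t_0=\lfloor cm\rfloor$ and $\eta=c\Gamma/\sqrt n$. There are $f_1,\dots,f_{t_0}\in\mathrm{Lip}$ and probability measures $\mu_\circ$ and $\mu_\sigma$, $\sigma\in\{\pm1\}^{t_0}$, such that*
$$\mu_\sigma(f_t)-\mu_\circ(f_t)=\sigma_t\eta\quad\text{for all }\sigma\text{ and }t.\tag{13}$$

This is proved in Appendix F.

**Proposition 3.** *If $V(\varepsilon\sqrt n)>n$, there are a finitely supported law $\Lambda$ on $\mathrm{Lip}$, invariant under $f\mapsto-f$, and a finite set $\mathcal M\subset\mathcal P(X)$ with $|\mathcal M|\ge e^{n/2}$, such that*
$$\Lambda\{f:|\mu(f)-\mu'(f)|>\varepsilon/400\}\ge3/16\quad\text{for all distinct }\mu,\mu'\in\mathcal M.$$

This is proved in Appendix G.

By decreasing $c$, we may assume that $n$ exceeds any given universal constant. An answer that is valid at one tolerance is valid at every smaller one. In both cases below the target is random, and averaging then gives a fixed target.

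**Case 1: (S1) fails.** Let $Y$ be a finite $(\varepsilon/14)$-net of $X$. By (4), $Y$ is not a union of $n$ sets with $\gamma^{[n]}\le\varepsilon\sqrt n/2$. Apply Propositions 1 and 2 with $m=\lfloor n/3\rfloor$ and $\Gamma=\varepsilon\sqrt n/500$. We obtain (13) with $t_0\ge cn$ and $\eta\ge c\varepsilon$.

Draw $\sigma$ uniformly and take $\mu_\sigma$ as the target. Given a proposal $p$, the critic examines the indices it has not yet examined, in increasing order. It stops at the first $t$ with $\sigma_t(p(f_t)-\mu_\circ(f_t))\le0$ and returns $\sigma_tf_t$. This function has gap at least $\eta$, so it is valid at tolerance $\eta/2$. Once the indices run out, the critic follows any valid strategy.

Each proposal is independent of the unexamined signs. So each index produces a rejection with conditional probability at least $1/2$. The number of rejections thus dominates a $\mathrm{Bin}(t_0,1/2)$ variable, and is at least $t_0/2$ with probability at least $1/2$.

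**Case 2: (S2) fails.** Take $\Lambda$ and $\mathcal M$ from Proposition 3, and play at tolerance $\eta=\varepsilon/800$. Say that $p$ *captures* $\mu$ if
$$\Lambda\{f:\mu(f)-p(f)>\eta\}<3/64.$$
By the symmetry of $\Lambda$ and the triangle inequality, each $p$ captures at most one member of $\mathcal M$. A proposal that does not capture the target is rejected.

Draw the target uniformly from $\mathcal M$. Until it is captured, the critic samples from $\Lambda$ conditioned on the answer being valid. This conditional law has density at most $64/3<22$ with respect to $\Lambda$.

Fix the generator's random seed, so that $p_t$ is a function of $f_1,\dots,f_{t-1}$. The probability that the first capture occurs in round $t$ is at most
$$\frac{22^{t-1}}{|\mathcal M|}\int\sum_{\mu\in\mathcal M}\mathbf 1\{p_t\text{ captures }\mu\}\,d\Lambda^{\otimes(t-1)}\le\frac{22^{t-1}}{|\mathcal M|}.$$
The sum over $t\le n/7$ is less than $1/2$. $\blacksquare$

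## D Proof of Theorem 4

Let $\mu$ minimize $F$. Run an optimal generator, query each proposal $p_t$, and answer it with $-g_t$. If $F(p_t)>F(\mu)+\varepsilon$, then $p_t(g_t)-\mu(g_t)>\varepsilon$, so the answer is valid for the target $\mu$. This cannot happen in all of the first $T(\varepsilon)$ rounds. Stop after these rounds, or earlier if the answers fit no target, and output the queried point of least value. It is an $\varepsilon$-minimizer.

For the lower bound on a ball, apply (5) with $C\varepsilon$ in place of $\varepsilon$. Case 1 of Appendix C then gives (13) with $\eta>\varepsilon$ and $t_0\ge cd\,\varepsilon^{-2d/(d+2)}$. Put
$$F_\sigma(p)=\max_{t\le t_0}\sigma_t\big(\mu_\circ(f_t)-p(f_t)\big),$$
so that $F_\sigma(\mu_\sigma)=-\eta$.

We use the resisting oracle of [14]. At a query $p$, among the indices whose sign is not yet fixed, select one that maximizes $|\mu_\circ(f_t)-p(f_t)|$. Fix its sign so that its term is nonnegative. However the remaining signs are chosen, the maximum at $p$ is nonnegative and is attained at an index $t$ that is already fixed. Return this value and the subgradient $-\sigma_tf_t$.

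Treat the algorithm's output as one more query. If it made fewer than $t_0$ queries, the output has value at least $0$, and hence error at least $\eta>\varepsilon$. $\blacksquare$

## E Proof of Proposition 1

Write $\gamma=\gamma^{[n]}$. We may assume $\gamma(Y)>\Gamma$. With $B(x,s)$ the closed ball in $Y$, define
$$r(x)=\min\{s:\gamma(B(x,s))>\Gamma\}>0.$$
By monotonicity of $\gamma$, the function $r$ is 1-Lipschitz.

**Anchors.** Scan $Y$ in order of nondecreasing $r$, and keep $x$ if its distance from every point already kept exceeds $4r(x)$. Call the kept points anchors. Every $x$ has an anchor $a(x)$ within distance $4r(x)$. Distinct anchors satisfy $\rho(a,a')>2r(a)+2r(a')$, so the balls $B(a,r(a))$ and $B(a',r(a'))$ are more than $r(a)+r(a')$ apart.

A 1-Lipschitz function on $B(a,r(a))$, shifted to vanish at $a$, is bounded by $r(a)$. So these balls, with the metric $\rho$, form a free family, and each has $\gamma>\Gamma$. If there are at least $m$ anchors, we are done. Assume there are fewer.

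**A finer net.** Repeat the scan with $r(x)/3$ in place of $4r(x)$, and call the resulting set $G$. Distinct $y,y'\in G$ satisfy
$$\rho(y,y')>\tfrac13\max(r(y),r(y')).\tag{14}$$
Assign each $x\in Y$ to some $y\in G$ with $\rho(x,y)\le r(x)/3$, assigning points of $G$ to themselves. Since $r$ is 1-Lipschitz, $\rho(x,y)\le r(y)/2$. Hence the set $B_y$ of points assigned to $y$ has $\gamma(B_y)\le\Gamma$.

On $G$, define the metric $\rho'(y,y')=(r(y)+r(y'))/6$ for $y\ne y'$. By (14), $\rho'\le\rho$. If $a(y)=a(y')$, then also $\rho(y,y')\le24\rho'(y,y')$.

Any disjoint subsets of $G$, with the metric $\rho'$, form a free family. Indeed, if $f$ is 1-Lipschitz for $\rho'$ on one of them, the intervals $[f(y)-r(y)/6,f(y)+r(y)/6]$ meet pairwise and so have a common point. After subtracting it, $|f|\le r/6$. Functions with this bound combine into a 1-Lipschitz function.

**Grouping.** From each class $\{y\in G:a(y)=a\}$, repeatedly remove an inclusion-minimal subset with $\gamma(\cdot,\rho')>\Gamma$, until none remains. If at least $m$ subsets are removed in total, we are done.

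Otherwise, split each removed subset into one point and the rest. Together with the remainders of the classes, this partitions $G$ into at most $3m$ sets $H$. Each lies in one class and has $\gamma(H,\rho')\le\Gamma$. Hence $\gamma(H,\rho)\le24\Gamma$.

It remains to bound $\gamma(\bigcup_{y\in H}B_y)$. Take optimal admissible sequences $(P_k^H)$ for $H$ and $(P_k^y)$ for each $B_y$. Form a partition $Q_k$ of the union as follows. A block $D\in P_k^H$ with at least two points contributes the single block $\bigcup_{y\in D}B_y$. By (14), this block has diameter at most $4\Delta(D)$. A block $\{y\}$ contributes the blocks of $P_k^y$.

The $Q_k$ are successively finer, $Q_0$ is trivial, and $|Q_k|\le2^{2^{k+1}}$. For $x\in B_y$,
$$\sum_{k\le K}2^{k/2}\Delta(Q_k(x))\le\sum_{k\le K}2^{k/2}\big(4\Delta(P_k^H(y))+\Delta(P_k^y(x))\big)\le97\Gamma.$$
The sequence $Q_0,Q_0,Q_1,Q_2,\dots$ is admissible and gives the bound $(1+\sqrt2)\,97\Gamma\le250\Gamma$. $\blacksquare$

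## F Proof of Proposition 2

We first attach random Lipschitz functions to a single set.

**Lemma 1.** *Let $(S,\rho)$ be a finite metric space with $\gamma^{[n]}(S)>\Gamma$, and let $R=32n$. There are $U\subset S$ with $\Delta(U)>0$ and a map $\varphi:U\to\mathbb R^I$, with $I$ finite, such that $\|\varphi(x)-\varphi(x')\|_1\le\rho(x,x')$ and*
$$\mathbb E\max_{x\in U}\sum_{t=1}^Rw_t\langle\xi_t,\varphi(x)\rangle\ge c\max\Big(\Delta(U)\|w\|_2,\ \frac{\Gamma}{\sqrt n}\|w\|_1\Big)\quad\text{for all }w\in\mathbb R^R.$$
*Here the $\xi_t$ are independent and uniform on $\{\pm1\}^I$.*

This is proved in Appendix H.

Apply the lemma to each $(S_i,\rho_i)$. We obtain sets $U_i$, maps $\varphi_i$, and $\rho_i$-diameters $\Delta_i$. Translate $\varphi_i$ so that it vanishes at some $o_i\in U_i$; this does not change the expectation. Let $\bar\Delta$ be a median of the $\Delta_i$, and put $\alpha_i=\min(1,\bar\Delta/\Delta_i)/m$. With independent sign vectors $\xi_{t,i}$, define for $w\in\mathbb R^{t_0}$
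$$H(w)=\sum_{i=1}^m\alpha_i\max_{x\in U_i}\sum_{t\le t_0}w_t\langle\xi_{t,i},\varphi_i(x)\rangle,\qquad\|w\|_*=\mathbb EH(w).$$
The function $H$ is nonnegative and sublinear, and $\|\cdot\|_*$ is a norm. Use Lemma 1 first for the indices with $\Delta_i\ge\bar\Delta$, and then for those with $\Delta_i\le\bar\Delta$. Each group has at least $m/2$ members, so
$$\|w\|_*\ge c\bar\Delta\|w\|_2,\qquad\|w\|_*\ge c\,\Gamma\|w\|_1/\sqrt n.\tag{15}$$

A convex function of independent uniform signs with Euclidean Lipschitz constant $b$ deviates from its mean by more than $s$ with probability at most $Ce^{-cs^2/b^2}$ [19]. For fixed $w$, $H(w)$ is such a function, with
$$b\le\|w\|_2\Big(\sum_i\alpha_i^2\Delta_i^2\Big)^{1/2}\le\bar\Delta\|w\|_2/\sqrt m.$$
By (15), if $\|w\|_*=1$ then $H(w)\in[3/4,5/4]$ except with probability $Ce^{-cm}$.

The unit sphere of $\|\cdot\|_*$ has a $1/4$-net of size at most $9^{t_0}$. There is nothing to prove if $t_0=0$. Otherwise, if the constant in $t_0$ is small enough, some choice of signs gives $H\in[3/4,5/4]$ on the whole net. Fix this choice.

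Let $M$ be the maximum of $H$ on the sphere. Sublinearity gives $M\le5/4+M/4$, so $M\le5/3$. It then gives $H\ge3/4-M/4\ge1/3$ on the sphere. By (15),
$$H(w)\ge\eta\|w\|_1\quad\text{for all }w,\qquad\eta=c\Gamma/\sqrt n.$$

Each function $\langle\xi_{t,i},\varphi_i(\cdot)\rangle$ is 1-Lipschitz for $\rho_i$. Since the family is free, there is $f_t\in\mathrm{Lip}$ with $f_t(x)-f_t(o_i)=\langle\xi_{t,i},\varphi_i(x)\rangle$ for all $i$ and all $x\in U_i$. Consider the probability measures
$$\mu=\sum_i\alpha_i\nu_i+\Big(1-\sum_i\alpha_i\Big)\delta_{o_1},\qquad\nu_i\in\mathcal P(U_i),$$
and let $\mu_\circ$ be the one with $\nu_i=\delta_{o_i}$ for all $i$. The vectors $(\mu(f_t)-\mu_\circ(f_t))_{t\le t_0}$ form a compact convex set with support function $H$. This set therefore contains $[-\eta,\eta]^{t_0}$, which proves (13). $\blacksquare$

## G Proof of Proposition 3

Let $\lambda=\varepsilon\sqrt n$. Choose $x_0$ arbitrarily, and let $x_i$ be a point farthest from $\{x_0,\dots,x_{i-1}\}$, at distance $s_i$. The $s_i$ are nonincreasing, and $N(r)-1\le\#\{i\ge1:s_i>r\}$. Hence $\sum_i\log^+(s_i/\lambda)\ge V(\lambda)>n$. With $k=\min(n,\#\{i:s_i>\lambda\})$, it follows that
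$$\sum_{i=1}^k\big(1+\log(s_i/\lambda)\big)\ge n.\tag{16}$$

For $1\le i\le k$, let $j_i\ge0$ be the integer with $2^{j_i}\lambda\le s_i<2^{j_i+1}\lambda$, and put
$$b_i(x)=\tfrac18\,2^{-j_i/2}\big(2^{j_i-1}\lambda-\rho(x,x_i)\big)^+.$$
Functions with the same $j_i$ are nonzero on disjoint sets. So every signed sum $\sum_i\xi_ib_i$ has Lipschitz constant at most $\frac14\sum_{j\ge0}2^{-j/2}<1$. Let $\Lambda$ be the law of this sum under independent uniform signs.

We have $b_i(x_l)=0$ for $l<i$, and $b_i(x_i)\ge\sqrt{s_i\lambda}/23$. On $\mathcal P(\{x_0,\dots,x_k\})$, the map $\mu\mapsto(\mu(b_i))_{i\le k}$ is therefore triangular in the masses of $x_1,\dots,x_k$. Its image has volume at least $k^{-k}\prod_i(\sqrt{s_i\lambda}/23)$.

A Euclidean ball of radius $r=\varepsilon/200$ in $\mathbb R^k$ has volume at most $(5r/\sqrt k)^k$. So a maximal subset of the image with pairwise distances above $r$ has size at least
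$$\prod_{i=1}^k\frac{\sqrt{s_i\lambda}}{115\,r\sqrt k}\ge\prod_{i=1}^k\sqrt{e\,s_i/\lambda}\ge e^{n/2},$$
where we used $k\le n$ and (16). Let $\mathcal M$ be the corresponding set of measures.

For every vector $v$, the bound $\mathbb E\langle\xi,v\rangle^4\le3\|v\|_2^4$ and the Paley–Zygmund inequality give $\mathbb P(|\langle\xi,v\rangle|\ge\|v\|_2/2)\ge3/16$. Apply this to $v=(\mu(b_i)-\mu'(b_i))_i$. $\blacksquare$

## H Proof of Lemma 1

We use three results of Talagrand.

* **(a)** If a centered process on a finite metric space $U$ satisfies $\mathbb P(|G_x-G_{x'}|>s)\le2e^{-s^2/(2\rho(x,x')^2)}$, then $\mathbb E\max_xG_x\le C\gamma_2(U)$ [20].
* **(b)** For a finite set $E$ in Euclidean space and a standard Gaussian vector $g$, we have $\mathbb E\max_{v\in E}\langle g,v\rangle\ge c\gamma_2(E)$ [18, 20].
* **(c)** Every finite metric space $S'$ has a subset $U$ with $\gamma_2(U)\ge c\gamma_2(S')$ that carries an ultrametric $u$ with $u\le\rho\le Cu$ ([18]; see [12] for this formulation). These papers define $\gamma_2$ through majorizing measures, which is equivalent to our definition up to universal constants [20].

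**Choice of $U$.** If $|S|\le2^{2^K}$, let $S'=S$. Otherwise let $S'$ consist of the first $2^{2^K}+1$ points of a farthest-point sequence, and let $r$ be the last insertion distance. Then $S'$ is $r$-separated and is an $r$-net of $S$. In any admissible sequence for $S'$, some block at level $K$ has two points, so $\gamma_2(S')\ge2^{K/2}r$. By (4), $\gamma^{[n]}(S)\le8\gamma_2(S')$.

In either case, (c) gives a set $U$ with $|U|\le2^n+1$ and $\gamma:=\gamma_2(U)\ge c\Gamma$.

**Choice of $\varphi$.** Round the ultrametric $u$ down to powers of two. Let $j$ run over a finite interval of integers, starting with $2^j$ below the least positive $u$-distance and ending with $2^j$ above the largest. For each such $j$ and each closed $u$-ball $B$ of radius $2^j$, give $\varphi$ the coordinate $2^{j-1}\mathbf 1_B$.

If $u(x,x')=2^J$, then $\varphi(x)$ and $\varphi(x')$ differ in exactly two coordinates for each $j<J$, and in no others. Hence
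$$c\rho(x,x')\le\|\varphi(x)-\varphi(x')\|_\infty\le\|\varphi(x)-\varphi(x')\|_1\le\rho(x,x').\tag{17}$$

**The two estimates.** Write $\|w\|$ for the expectation in the lemma. It is sublinear in $w$ and invariant under permutations and sign changes of the coordinates. It is therefore nondecreasing in each $|w_t|$.

Restrict the maximum to two points at distance $\Delta(U)$. Khintchine's inequality and (17) give $\|w\|\ge c\Delta(U)\|w\|_2$, which is the first estimate. Hoeffding's inequality, (17) and (a) give
$$\|w\|\le C\gamma\|w\|_2.\tag{18}$$

For every vector $v$, we have $\mathbb P(|\langle\xi_t,v\rangle|\ge\|v\|_\infty)\ge1/2$, as one sees by flipping the sign attached to a largest coordinate. Fix $x\ne x'$ and take $v=\varphi(x)-\varphi(x')$. By Hoeffding's inequality, this event occurs for at least $R/4$ indices $t$, except with probability $e^{-R/8}=e^{-4n}$. There are at most $4^n$ pairs. So with probability at least $1/2$, the map
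$$x\mapsto(\langle\xi_t,\varphi(x)\rangle)_{t\le R}$$
sends every pair to Euclidean distance at least $c\sqrt R\,\rho(x,x')$. By (b), an independent standard Gaussian vector $g\in\mathbb R^R$ satisfies $\mathbb E\|g\|\ge c\gamma\sqrt R$.

Split the coordinates of $g$ according to whether $|g_t|\le M$. Monotonicity and (18) give
$$c\gamma\sqrt R\le M\|\mathbf 1\|+C\gamma\sqrt R\,\big(\mathbb E\,g_1^2\mathbf 1\{|g_1|>M\}\big)^{1/2},$$
where $\mathbf 1\in\mathbb R^R$ is the all-ones vector. A large universal $M$ yields $\|\mathbf 1\|\ge c\gamma\sqrt R$. Finally, averaging $(|w_t|)_t$ over all permutations gives
$$\|w\|\ge\frac{\|w\|_1}R\,\|\mathbf 1\|\ge\frac{c\,\Gamma}{\sqrt n}\,\|w\|_1.\qquad\blacksquare$$
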